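# POMDP Categorization Based on Long-Term Memory

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a Markov Decision Process the current state is all an agent needs to know. In a Partially Observable Markov Decision Process (POMDP) the agent must carry information forward from its past, so it is natural to sort POMDPs by the memory they demand. Ivanov [7] proposed such a classification, based on the size of a memory function and on whether it is stochastic. The resulting hierarchy had very few inclusions. Its main one replaces stochastic memory by deterministic memory, at a cost that grows without bound with the horizon and the accuracy.

There is a basic obstacle to any classification by total memory. Chatterjee, Saona and Ziliotto [4] proved that finite memory comes within any $\epsilon$ of the optimal long-run return. However, the number of memory states generally grows as $\epsilon$ shrinks. It has no computable bound, because the optimal return cannot be approximated by an algorithm [10].

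This paper counts only the memory that has to outlast a history window. An agent has a window of its recent actions and observations, of any finite length, and a *register* with $k$ states. The *level* of a POMDP is the least $k$ for which such agents come arbitrarily close to the optimal long-run return. We show that levels form a well-behaved hierarchy.

- For every finite POMDP and every $k$, we characterize the best return of a $k$-state register. The task splits into a reward condition that does not involve $k$ and a finite combinatorial game that does (Theorem 3.3).
- Stochastic and deterministic registers of the same size are exactly as powerful (Theorem 3.3).
- Suppose rewards are observed and at most $d$ states share an observation. Then $2^d-1$ register states suffice at every accuracy. Every level from $1$ to $2^d-1$ occurs, so the bound is exact (Theorems 4.1 and 4.3).
- With hidden rewards the level can be infinite. If the agent also keeps the first steps of its trajectory, the worst-case register has $d\log_2 d+O(d)$ bits (Theorems 4.4 and 4.5).
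- It is decidable whether some window and a $k$-state register can avoid a given set of states forever (Corollary 3.8).

Earlier work shows that windows alone are near-optimal under filter stability or contraction assumptions [5, 8], and when there are no observations [4]. Windows alone fail in general [4]. Our results measure how much must be added to them. A memory bound that depends only on the size of the model was known for the qualitative goal of earning the maximum possible average reward almost surely [3].

The closest work is [4]. Its strategies restart in blocks and track a "super-support", and the promises of Section 3 are a version of that idea. Those strategies also store a block clock and an approximate belief, whose sizes depend on $\epsilon$. Our main construction removes the clock without spending any register states. It uses Krieger's marker lemma from symbolic dynamics [9]. The idea of leaving information in one's own recent actions is familiar from repeated games [2].

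## 2 Background

### 2.1 POMDPs and Trajectories

A POMDP has finite sets of states $S$, actions $A$ and observations $O$. It has a distribution for the initial pair $(s_0,o_0)$, a kernel $P(s',o\mid s,a)$, and a reward $r:S\times A\to[0,1]$. The trajectory at time $t$ is $\tau_t=(o_0,a_0,\dots,a_{t-1},o_t)$. A strategy maps trajectories to distributions over actions. Its *return* is

$$J=\liminf_{H\to\infty}\frac1H\,\mathbb E\sum_{t<H}r(s_t,a_t),$$

and $V^*$ is the supremum of $J$ over all strategies. We make no mixing or reachability assumption, so mistakes may be irreversible.

Rewards are *visible* if there is a function $\rho:O\to[0,1]$ with $r(s,a)=\sum_{s',o}P(s',o\mid s,a)\rho(o)$. This holds whenever the realized reward is part of the next observation.

Let $S_o$ be the set of states that can occur together with $o$, initially or after a transition. We discard observations with empty $S_o$. The *aliasing* of the POMDP is $d=\max_o|S_o|\le|S|$.

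We call $y_t=(a_{t-1},o_t)$ the *letter* at time $t$. A word has period $p$ if its letters at distance $p$ agree. By the theorem of Fine and Wilf [6], a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. We use the following consequence.

> **(FW)** If two stretches of a sequence each have a period less than $N$ and overlap in at least $2N-2$ letters, then they have the same least period, and so does their union.

### 2.2 Agents With a Window and a Register

An *$(L,k)$-agent* sees the window $w_t=(o_{t-L},a_{t-L},\dots,a_{t-1},o_t)$, or all of $\tau_t$ when $t<L$. It has a register $m_t\in\{1,\dots,k\}$ with $m_0=1$. It acts and updates by

$$a_t\sim\pi(w_t,m_t),\qquad m_{t+1}\sim\mu(w_t,m_t,a_t,o_{t+1}).$$

The maps $\pi$ and $\mu$ are defined on all inputs and do not depend on $t$. The agent is deterministic if both maps are.

Let $V_k^{\rm sto}$ be the supremum of $J$ over all $L$ and all $(L,k)$-agents. Let $V_k^{\rm det}$ be the supremum over the deterministic ones. We rely on the following known result.

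**Theorem 2.1** ([4], with [11, 12]). *In every finite POMDP and for every $\epsilon>0$, some deterministic finite-memory strategy has return at least $V^*-\epsilon$. Thus $\sup_kV_k^{\rm det}=V^*$. Moreover, the optimal value of $(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t,a_t)$ tends to $V^*$ as $\gamma\to1$.*

The cited papers have no initial observation. Their results are applied separately for each value of $o_0$.

Our results also have a discounted reading. If $V_k^{\rm det}=V^*$, then for each $\epsilon$ a single window length and $k$ register states give $\epsilon$-optimal normalized return at every discount $\gamma$. Indeed, a near-optimal long-run agent serves all $\gamma$ close to $1$, and for the remaining $\gamma$ only boundedly many steps matter.

## 3 Promise Sets

The trajectory sets of [7] record everything an agent could predict about its future. For the long-run return, much less has to be kept. The agent only needs to know what average reward it can still guarantee from each hidden state.

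### 3.1 Construction

**Definition 3.1.** A *promise* is a function $f:S\to[0,1]$. Let $U$ be a finite nonempty set of promises. A *move* at $f\in U$ consists of an action $a$ and a successor $f_o\in U$ for each $o\in O$, such that

$$f_o(s')\ge f(s)\quad\text{whenever }P(s',o\mid s,a)>0.\tag{1}$$

A *plan* of length $n$ from $f$ chooses a move at the current promise after every sequence of fewer than $n$ observations.

By (1), the value of the current promise at the true state never decreases during a plan. The definition resembles self-generation in repeated games [1].

**Definition 3.2.**

- $U$ is *honest* if for every $\epsilon>0$ there are plans of a common length, one from each $f\in U$, whose expected average reward from every state $s$ is at least $f(s)-\epsilon$. We call these *earning plans*.
- $U$ is *$k$-synchronizing* if there are plans of a common positive length, one from each $f\in U$, with the following property. For every word of letters of that length, the plans that produce the word end in at most $k$ distinct promises. We call these *synchronizing plans*.
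- An *opening* is a deterministic strategy for a finite number $T$ of steps, together with a promise $F_T\in U$ chosen as a function of $\tau_T$. We write $\operatorname{val}(U)$ for the supremum of $\mathbb E\,F_T(s_T)$ over all openings.

Earning plans may use any amount of memory, and synchronizing plans may earn nothing. Our main theorem says that these two separate conditions describe exactly what a register can do.

**Theorem 3.3.** *For every finite POMDP and every $k\ge1$,*

$$V_k^{\rm det}=V_k^{\rm sto}=\sup\{\operatorname{val}(U): U\text{ is honest and }k\text{-synchronizing}\}.$$

The theorem follows from Lemmas 3.4 and 3.7. We write $V_k$ for the common value. The *level* of the POMDP is the least $k$ with $V_k=V^*$, or infinity if there is none.

### 3.2 From Agents to Promise Sets

**Lemma 3.4.** *For every $(L,k)$-agent with return $J$, there is an honest, $k$-synchronizing set $U$ with $\operatorname{val}(U)\ge J$.*

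*Proof.* Let $X$ be the set of all configurations $x=(w,m)$ with $w$ of full length. From time $L$ on, $(s_t,x_t)$ is a Markov chain on $S\times X$. In each recurrent class the average reward converges almost surely to a constant, called the gain of the class. Let $G$ be the gain of the class that the play enters, so that $J=\mathbb EG$.

Let $f_x(s)$ be the least gain of a recurrent class reachable from $(s,x)$, and put $U=\{f_x:x\in X\}$. For each promise in $U$, fix one configuration that represents it.

A *table* selects an action in the support of $\pi(x)$ for each $x$, and a register state in the support of $\mu(x,a,o)$ for each $(x,a,o)$. A transition of positive probability can only shrink the set of reachable classes. So following a table from $x$ is a move at $f_x$.

*Synchronization.* Follow one table for $L+1$ steps. The letters produced determine the final window, so at most $k$ final configurations are possible.

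*Honesty.* Draw a fresh table at each step, with independent entries distributed according to $\pi$ and $\mu$. This reproduces the agent. Started from $(s,x)$, the average $\bar r_n$ of the first $n$ rewards converges almost surely to a limit that is at least $f_x(s)$. Hence for large $n$,

$$\sum_{s,x}\mathbb E_{s,x}\big(f_x(s)-\bar r_n\big)^+\le\epsilon.$$

The same bound then holds for some fixed sequence of $n$ tables. That sequence gives the earning plans.

*Value.* Once $(s_T,x_T)$ is recurrent, $f_{x_T}(s_T)=G$. Therefore $\mathbb Ef_{x_T}(s_T)\to J$. Fixing the agent's random choices during the first $T$ steps in the best way gives an opening worth at least $\mathbb Ef_{x_T}(s_T)$. $\square$

### 3.3 Keeping Time Without a Clock

With a clock, the converse would be easy. The agent would run earning plans most of the time and a synchronizing plan at regular intervals. Its register would record which of the $k$ possible promises the last synchronization produced.

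Without a clock, the agent must read the starting times from its window. The next lemma allows this except where the trajectory is periodic. It is Krieger's marker lemma [9] with a delay added.

**Lemma 3.5.** *For every $N\ge2$ there are a number $R$ and a rule that decides from $y_{t-R+1},\dots,y_t$ alone whether time $t$ is marked, such that:*

1. *Marked times are at least $N$ apart.*
2. *If no time in $[t_1,t_2]$ is marked, then $y_{t_1},\dots,y_{t_2-R}$ has a period less than $N$.*

*Proof.* Extend the sequence of letters arbitrarily in both directions. List the words of length $2N$ that have no period less than $N$ as $W_1,\dots,W_I$. In round $i$, select every time at which an occurrence of $W_i$ ends, unless a time at distance less than $N$ was selected in an earlier round.

Two occurrences of $W_i$ are at least $N$ apart, so all selected times are. Whether a time is selected depends only on the letters within distance $b=(I+2)N$ of it. Mark $t$ when $t-b$ is selected, and put $R=2b+1$. This gives (1).

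In case (2), no time in $[t_1,t_2-R]$ is within distance less than $N$ of a selected time. So the $2N$ letters ending at each such time have a period less than $N$. Now apply (FW). $\square$

During a long periodic stretch there are no marks. We show that the agent can either break the pattern or wait it out with $k$ register states.

Let $z=((\alpha_j,\omega_j))_{j\in\mathbb Z_p}$ be a periodic sequence of letters with least period $p$. We fix one indexing for each such sequence up to shifts. Define a directed graph $G_z$ on $U\times\mathbb Z_p$. It has an edge $(f,j)\to(f',j+1)$ if some move at $f$ has action $\alpha_j$ and successor $f_{\omega_j}=f'$. We call $j$ the *phase*.

A vertex $(f,j)$ is *loud* if some move at $f$ has an action other than $\alpha_j$. A *silent component* is a strongly connected component with no loud vertex and no edge leaving it.

Recall that a strongly connected graph containing a cycle splits into *cyclic classes*, which its edges permute cyclically. For all large $e$, the paths of length $e$ from a vertex reach every vertex of the class that lies $e$ steps ahead. In $G_z$ every cycle length is a multiple of $p$, so all vertices of a cyclic class have the same phase.

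**Lemma 3.6.** *Let $U$ be $k$-synchronizing.*

1. *From every vertex of $G_z$, a path with fewer than $p|U|$ edges leads to a loud vertex or a silent component.*
2. *For each phase $j$, the silent components together have at most $k$ cyclic classes of phase $j$.*

*Proof.* Every promise has a move, so every vertex that is not loud has an outgoing edge. In particular, silent components contain cycles.

From any vertex we can reach a component with no edge leaving it. That component is silent or contains a loud vertex. This proves (1).

For (2), take one vertex from each class of phase $j$. Run the synchronizing plan from each of these promises on the observations $\omega_j,\omega_{j+1},\dots$. Inside a silent component every move uses the action prescribed by $z$. So each run stays in its component, and all the runs produce the same word. They end in distinct cyclic classes of one phase, and hence in distinct promises. There can be at most $k$ of these. $\square$

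### 3.4 From Promise Sets to Agents

**Lemma 3.7.** *Let $U$ be honest and $k$-synchronizing. For every opening and every $\epsilon>0$, there are an $L$ and a deterministic $(L,k)$-agent with return at least $\mathbb E\,F_T(s_T)-3\epsilon$.*

*Proof.* We define a strategy, bound its return, and then implement it with a window and a register.

**Constants.** Fix synchronizing plans of length $n_1$ and earning plans for $\epsilon$ of length $n_2$. Then choose, in order:

- $N>n_1$ with $(n_1+n_2)/N\le\epsilon$, the number $R$ from Lemma 3.5, and $K=N|U|$;
- $M\ge R+2N$ with $(K+2n_2)/(M-2N)\le\epsilon$;
- $\Delta\ge K$ such that the path property of cyclic classes holds for all $e\ge\Delta-K$, in every silent component of every $G_z$ with $p<N$.

Put $\ell=M+\Delta$. Below, marks and periods are computed only from letters after time $T$.

**Stalls.** A time is *stalled* if the last $M$ letters have a period less than $N$. It is *deep* if the last $\ell$ letters do. A *stall* is a maximal interval of stalled times. By (FW), a stall follows one periodic sequence $z$, and it ends at the first letter that departs from $z$. We need two facts.

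First, stalls begin at least $M-2N$ steps apart. By (FW), the $2N$ letters ending with the departing letter have no period less than $N$. No time is stalled while its last $M$ letters contain them.

Second, if $t$ is marked then no time in $[t,t+N]$ is stalled. Otherwise, since $M\ge R+2N$, the $R$ letters ending at $t$ would equal those ending at $t-p$ for some $p<N$. Both times would then be marked, contrary to Lemma 3.5.

**The strategy.** Play the opening. From then on hold a promise $F_t\in U$ and run earning plans back to back, except as follows.

1. At a marked time, abandon the current plan and run the synchronizing plan from the current promise. Then start a new earning plan. The spacing of marks and the second fact ensure that synchronization is never interrupted.
2. When a stall begins, abandon the current plan. While the stall lasts, make the moves along a fixed path given by Lemma 3.6(1). On reaching a loud vertex, make a move whose action departs from $z$, which ends the stall. On reaching a silent component, run earning plans. These follow $z$ and stay in the component for as long as the observations follow $z$.
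3. When a stall ends, start a new earning plan. If its last stalled time $t$ was deep, first reset the promise as follows. Take a fixed representative $\hat f$ of the cyclic class occupied at time $t$, and a fixed move at $\hat f$. Set $F_{t+1}=\hat f_{o_{t+1}}$.

If a stall ends at a marked time, rule 3 is applied before rule 1. At a deep time the stall has lasted at least $\Delta\ge K$ steps, so the strategy is in a silent component. Thus rule 3 is well defined, and the move at $\hat f$ uses the action that was actually played.

**The promise is kept.** Put $c=F_T(s_T)$. We claim that almost surely

$$F_t(s_t)\ge c\quad\text{for all }t\ge T.\tag{2}$$

Moves preserve (2) because of (1). Now consider a reset. The strategy entered the silent component $e\ge\Delta-K$ steps before time $t$. So some path of length exactly $e$ leads from the vertex where it entered to the representative. Each edge of this path comes from a move that matches the letter actually played. Applying (1) along the path gives $\hat f(s_t)\ge c$. One more application gives $F_{t+1}(s_{t+1})\ge c$.

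**Return.** Fix a horizon $H$. Let $Y_i$ be the reward collected during the $i$-th earning plan. Let $I_i$ indicate that this plan is cut short, either by the rules or by the horizon. A complete plan earns at most $n_2$. So (2) and honesty give

$$\mathbb E[\,Y_i+n_2I_i\mid\text{states and trajectory at the start of the plan}\,]\ge n_2(c-\epsilon)^+.$$

Each mark causes $n_1$ steps outside earning plans and at most one interruption. Each stall causes at most $K$ such steps and at most two interruptions. There are at most $H/N+1$ marks and at most $H/(M-2N)+1$ stalls. Summing over the plans that start before $H$, and letting $H\to\infty$, gives

$$J\ge\mathbb Ec-\epsilon-\frac{n_1+n_2}{N}-\frac{K+2n_2}{M-2N}\ge\mathbb Ec-3\epsilon.$$

**Memory.** Call a time a *checkpoint* if it is deep or lies exactly $n_1$ steps after a mark. Checkpoints can be recognized from the last $\ell$ letters. At a checkpoint, the whole future behavior of the strategy is determined by those letters and one further item.

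- After a synchronization, the item is the current promise. Given the last $n_1$ letters, it has at most $k$ possible values.
- At a deep time, the item is the current cyclic class. The actions follow $z$ until the stall ends, and the reset depends only on the class. The letters determine $z$ and the phase, so by Lemma 3.6(2) the item has at most $k$ possible values.

Put $\Lambda=\ell+R+N$. For $t\ge T+\ell$, the interval $[t,t+\Lambda]$ contains a checkpoint. Indeed, either $[t,t+\ell+R]$ contains a mark, or $t+\ell$ is deep by Lemma 3.5(2).

Take $L=T+\ell+\Lambda+1$. The register stores the index of the item at the latest checkpoint. Before time $L$ the window contains the whole trajectory, so the agent can compute both its action and this index. From time $L$ on, the agent finds the latest checkpoint in its window, decodes the item, and replays the strategy up to the present. This gives its action and, whenever a new checkpoint occurs, the new index. $\square$

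### 3.5 Practical Considerations

Synchronization depends only on which transitions are possible and on comparisons between promise values. It can be decided by a finite game.

Assume every promise in $U$ has a move, as is necessary. Call $Z\subseteq U$ winning at depth $0$ if $|Z|\le k$. Call it winning at depth $i+1$ if we can choose one move at each $f\in Z$ so that, for every letter, the set of resulting successors is winning at depth $i$.

Plans that reach the same promise after the same word can be made to continue identically, and this only shrinks the final sets. So $U$ is $k$-synchronizing exactly when $U$ itself is winning at some depth. The family of winning sets grows with the depth and stabilizes within $2^{|U|}$ rounds.

**Corollary 3.8.** *Given a POMDP, a set of bad states and $k$, it is decidable whether some $(L,k)$-agent, for some $L$, avoids the bad states forever with probability one.*

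*Proof.* We claim that such an agent exists exactly when both of the following exist:

- a $k$-synchronizing set $U$ of $\{0,1\}$-valued promises that vanish on bad states;
- an opening that avoids the bad states and has $F_T(s_T)=1$ almost surely.

Given an agent, let $f_x(s)=1$ if no bad state is reachable from $(s,x)$, and let $f_x(s)=0$ otherwise. Tables give moves and synchronizing plans as in Lemma 3.4. The first $L$ steps, with the agent's random choices fixed, give the opening.

Conversely, run the construction of Lemma 3.7 with arbitrary plans in place of the earning plans. Inequality (2) does not use honesty, and it shows that no bad state is visited.

There are finitely many candidates for $U$. For each one, the existence of an opening is a finite reachability game on the sets of possible hidden states. $\square$

Synchronization also shows how a designer can remove the need for a register. Suppose each action has a duplicate with the same effect. A plan can then spell out its starting promise through its choice of duplicates. Every honest set is therefore $1$-synchronizing, and the level is $1$. A register is needed only when the environment can keep the agent from signaling to itself.

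## 4 Finite Registers

We now use Theorem 3.3 to bound the level, and then give examples showing how far the bounds can be trusted to go.

### 4.1 Bounding the Register - Visible Rewards

We first describe a way to simplify promises. Let $U$ be honest, let $h$ be a promise with $h\le f$ for some $f\in U$, and let $(a,(f_o))$ be a move at $f$. Define

$$h_o(s')=\max\{h(s):P(s',o\mid s,a)>0\},\qquad\max\emptyset=0.\tag{3}$$

Then $h$ and $h_o$ satisfy (1), and $h_o\le f_o$. The function $h_o$ vanishes outside $S_o$, and its nonzero values are values of $h$.

Consequently, a finite set of promises is honest if it is closed under (3) and each of its members lies below a member of $U$. From $h$, we follow the earning plan of some $f\ge h$ and update by (3).

**Theorem 4.1.** *A POMDP with visible rewards and aliasing $d$ has level at most $2^d-1$.*

*Proof.* By Theorem 2.1, take a deterministic agent with return $J\ge V^*-\epsilon$. Let $U=\{f_x\}$ and $G$ be as in Lemma 3.4. Let $\Gamma=\epsilon\mathbb Z\cap[0,1]$.

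Let $U'$ consist of all functions $c\mathbf 1_B$ that lie below some member of $U$, where $c\in\Gamma$ and $B$ is contained in some $S_o$. This set is closed under (3), so it is honest.

For nonempty $B\subseteq S_o$, let $u_B$ be the largest multiple of $\mathbf 1_B$ in $U'$. From any $h\in U'$, make one move as in (3). If $h_o$ has nonempty support $B$, replace it by $u_B$. If $h_o=0$, replace it by $u_{S_o}$. Raising a successor preserves (1). After observation $o$, at most $2^{|S_o|}-1$ promises can result. Hence $U'$ is $(2^d-1)$-synchronizing.

It remains to find an opening. Run the agent for $T$ steps, and let $\bar\rho_T$ be the average of $\rho(o_1),\dots,\rho(o_T)$. By the ergodic theorem, $\bar\rho_T\to G$ almost surely. So for large $T$, with probability at least $1-\epsilon$,

$$f_{x_T}(s_T)=G\quad\text{and}\quad|\bar\rho_T-G|\le\epsilon.$$

Let $c$ be $(\bar\rho_T-\epsilon)^+$ rounded down to $\Gamma$. Let $B=\{s\in S_{o_T}:f_{x_T}(s)\ge c\}$, and put $F_T=c\mathbf 1_B\in U'$. On the event above, $s_T\in B$ and $c\ge G-3\epsilon$. Thus $\operatorname{val}(U')\ge J-4\epsilon$.

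Theorem 3.3 now gives $V_{2^d-1}\ge V^*-5\epsilon$ for every $\epsilon>0$. $\square$

### 4.2 Silencing the Agent

Our three examples share a structure. At each step the environment draws a fresh independent signal, which is observed and stored in the state. Some signals are *idle*, and play starts with an idle signal. On an idle signal, every action except *wait* leads to a trap. The trap is absorbing, has reward $0$, and has its own observation. Outside the trap, each observation after the first is determined by the new signal and the previous action.

To analyze an agent, we feed it the observations it would receive if it were never trapped. Its configuration $(w_t,m_t)$ is then a finite Markov chain. Call a recurrent class *careful* if the agent always waits on idle signals in it. A play that enters any other recurrent class is trapped almost surely, and its long-run reward is $0$.

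**Lemma 4.2.** *An $(L,k)$-agent has at most $k$ careful classes.*

*Proof.* Fix an idle signal. From any state of a careful class, $L+2$ copies of this signal lead to one fixed window $w^*$, without leaving the class. So every careful class contains one of the $k$ configurations $(w^*,m)$. Recurrent classes are disjoint. $\square$

### 4.3 Every Level Occurs - Visible Rewards

**Theorem 4.3.** *For every $d$ and every $1\le k\le2^d-1$, there is a POMDP with visible rewards, aliasing at most $d$, and level exactly $k$.*

*Proof.* Fix a family $\mathcal F$ of $k$ nonempty subsets of $\{1,\dots,d\}$. The first observation is a uniformly random $B\in\mathcal F$. A ball is hidden in a uniformly random cell of $B$, where it stays.

Signals are uniform on $\{0,1,\dots,d\}$, and $0$ is idle. The actions are *wait* and *open*. Waiting pays $1/2$. Opening on a signal $i\ge1$ pays $1$, unless the ball is in cell $i$, in which case it leads to the trap. Payments are observed. Only the ball's cell is hidden, so the aliasing is at most $d$.

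For a careful class, let $D$ be the set of signals on which the agent opens with positive probability somewhere in the class. Given $B$, the class entered is independent of the ball. If the ball lies in $D$, the agent is eventually trapped. So the return, given $B$ and the class, is at most

$$\varphi(B,D)=\frac{|B\setminus D|}{|B|}\left(\frac12+\frac{|D|}{2(d+1)}\right).$$

If $|B\cap D|=j\ge1$, then

$$\varphi(B,D)\le\varphi(B,B^c)+\frac{j}{2(d+1)}-\frac{j}{2d}.$$

If $D\subsetneq B^c$, then $\varphi(B,D)\le\varphi(B,B^c)-\frac1{2(d+1)}$. Thus every $D\ne B^c$ loses at least $\eta=\frac1{2d(d+1)}$. Every class that is not careful also loses at least $\eta$.

An agent that stores $B$ and opens exactly on the cells outside $B$ uses $k$ register states and earns $\mathbb E\varphi(B,B^c)$. By the bound above and Theorem 2.1, this equals $V^*$.

With $k-1$ register states, Lemma 4.2 leaves some $B\in\mathcal F$ for which no careful class has $D=B^c$. Hence $V_{k-1}\le V^*-\eta/k$. $\square$

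### 4.4 No Finite Register Suffices - Hidden Rewards

**Theorem 4.4.** *There is a POMDP with hidden rewards, aliasing at most $6$, and infinite level.*

*Proof.* Signals are uniform on {*idle*, *tick*, *reset*}. A hidden bit $\beta$ starts at $0$ and returns to $0$ at each reset. On each other signal, if it is $0$, it becomes $1$ with probability $1/2$.

At the first reset, the old value of $\beta$ is copied permanently into a hidden variable $\alpha$, which is unset until then. The agent may wait, bet on $\alpha$, or bet on $\beta$. A bet pays the value of the chosen bit, and the payment is not observed. Waiting, or betting on an unset variable, pays $0$.

Let $b_j=1-2^{-j}$. After the first reset, the posterior probability $b$ that $\alpha=1$ equals each $b_j$ with positive probability. Let $Z_t$ be the posterior probability that $\beta=1$. Let $Z$ have the limiting distribution of $Z_t$ at non-idle times, which has an atom at every $b_j$. Always betting on the likelier bit earns $\mathbb EW(b)$, where

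$$W(b)=\tfrac23\,\mathbb E\max(b,Z).$$

The function $W$ is positive and convex, and it has a kink at every $b_j$ with $j\ge1$.

In a careful class, the frequency of bets on $\alpha$ converges to a constant. So does the average of $Z_t\mathbf 1[\text{bet on }\beta]$, because $Z_t$ is uniformly approximated by functions of finitely many recent signals. The return in the class is therefore an affine function of $b$. This function lies below $W$ on all of $[0,1]$.

Consider the $k+1$ points $b_0,b_2,\dots,b_{2k}$. Between any two of them $W$ has a kink. So there is a $\delta$ with $0<\delta<\min W$, depending only on $k$, such that no affine function below $W$ is within $\delta$ of $W$ at two of these points.

By Lemma 4.2, every $(L,k)$-agent loses at least $\delta$ at one of the points. Each point has positive probability, so $V_k<V^*$. $\square$

### 4.5 Keeping the Opening - Hidden Rewards

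The unbounded information in Theorem 4.4 is learned once and never changes. This is the only way in which a bounded register can fail. Say that an agent has a *record* if, for some $T$, the maps $\pi$ and $\mu$ may also read $\tau_T$ at all times $t\ge T$.

**Theorem 4.5.** *In every POMDP with aliasing $d$, deterministic agents with a window, a record and $(d+1)^d$ register states come arbitrarily close to $V^*$. For every $d\ge2$ there is a POMDP with aliasing $d$ in which agents with a window and a record need at least $d!$ register states to do so, even if they are stochastic.*

*Proof. Upper bound.* Take a deterministic agent with return at least $V^*-\epsilon$, and its set $U$ from Lemma 3.4. Choose $T$ with $\mathbb Ef_{x_T}(s_T)\ge V^*-2\epsilon$.

Given $\tau_T$, put $F_T=f_{x_T}\mathbf 1_{S_{o_T}}$. Let $\Gamma$ consist of $0$ and the values of $F_T$, so that $|\Gamma|\le d+1$. Let $U'$ contain all $\Gamma$-valued promises that are supported in some $S_o$ and lie below a member of $U$. These are essentially the super-supports of [4].

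The set $U'$ is closed under (3), so it is honest. One step of (3) has at most $(d+1)^d$ outcomes for each observation, so $U'$ is $(d+1)^d$-synchronizing. Apply the construction of Lemma 3.7 separately after each $\tau_T$. The record tells the agent which construction it is running.

*Lower bound.* A ball starts in cell $i\in\{1,\dots,d\}$ with probability $p_i$, where any two of the $p_i$ differ by at least $\eta>0$. A signal consists of a uniformly random permutation, which moves the ball, and a fair flag that says *idle* or *ask*. The agent may wait, guess cell $1$, or guess cell $2$. On *ask*, a correct guess pays an unobserved reward of $1$. All other rewards are $0$.

Let $X_t$ be the composition of the permutations so far. The optimal strategy guesses the likelier cell on every *ask*, and that cell is determined by $X_t$.

Fix the record and consider the chain $(X_t,w_t,m_t)$. One signal can return $X_t$ to the identity, and idle signals with the identity permutation keep it there. So the proof of Lemma 4.2 shows that this chain has at most $k$ careful classes.

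For each permutation $\sigma$, the map $X\mapsto X\sigma$ is an automorphism of the chain, and it permutes the careful classes. If $k<d!$, every careful class is fixed by some $\sigma\ne\mathrm{id}$. Its stationary distribution is then fixed by $\sigma$ as well.

Choose $i,j$ with $p_i>p_j$ and $p_{\sigma^{-1}(i)}<p_{\sigma^{-1}(j)}$. Consider the two events

$$\{\text{ask},\ X(i)=1,\ X(j)=2\},\qquad\{\text{ask},\ X(\sigma^{-1}i)=1,\ X(\sigma^{-1}j)=2\}.$$

Each has stationary probability $\frac1{2d(d-1)}$. The agent's action has the same distribution on both, but the best guesses are opposite. Any action other than the best guess loses at least $\eta$. So every class loses at least $\frac{\eta}{2d(d-1)}$, whatever the lengths of the window and the record. $\square$

### 4.6 The POMDP Hierarchy

Let $\mathcal C_k$ be the class of POMDPs of level at most $k$. By Theorem 4.3,

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3\subsetneq\cdots.$$

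By Theorem 4.1, every finite POMDP with visible rewards belongs to one of these classes. By Theorem 3.3, the classes are the same for stochastic and deterministic agents. The same is true of the classes defined by $V_k>V_1$, which correspond to the improving memory of [7].

| Setting | Register states needed in the worst case, at aliasing $d$ |
|---|---|
| Visible rewards | exactly $2^d-1$ |
| Hidden rewards | no finite number, already for $d=6$ |
| Hidden rewards, with a record | between $d!$ and $(d+1)^d$ |

Table 1: Long-term memory needed to approach the optimal return.

Although Corollary 3.8 settles the safety version, the level of a given POMDP is not computable. It is undecidable whether a probabilistic automaton accepts some word with probability above $3/4$, even under the promise that otherwise it accepts none with probability above $1/4$ [10].

Let the agent's first action choose between two games. In the first, it feeds letters to the automaton without observing its state and then stops. It receives visible reward $1$ forever if the word is accepted, and $0$ otherwise. The second game is the example of Theorem 4.3 with $d=2$ and $\mathcal F=\{\{1\},\{2\}\}$, whose value is $2/3$. The combined POMDP has level $1$ if some word is accepted with probability above $3/4$, and level $2$ otherwise.

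## 5 Conclusion

Separating a history window from the memory that must outlast it gives a strict hierarchy of POMDPs. The power of a $k$-state register is described exactly by honest, $k$-synchronizing promise sets, and randomness adds nothing to it. With visible rewards, one bit per aliased state is always enough, and the bound of $2^d-1$ register states cannot be lowered. All further dependence on the accuracy and on the transition probabilities can be placed in the length of the window.

These results concern return, and do not address the $Q^*$ and model errors also studied in [7]. The window can be very long: a computable bound on its length would allow $V^*$ to be approximated, contrary to [10]. The exact register size in the last row of Table 1 remains open.

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58, 1990.

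[2] M. Barlo, G. Carmona, and H. Sabourian. Bounded memory Folk Theorem. *Journal of Economic Theory*, 163, 2016.

[3] K. Chatterjee and M. Chmelík. POMDPs under probabilistic semantics. *Artificial Intelligence*, 221, 2015. arXiv:1308.4846.

[4] K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47, 2022. arXiv:1904.13360.

[5] Y. E. Demirci, A. D. Kara, and S. Yüksel. Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111, 2023.

[6] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16, 1965.

[7] A. Ivanov. POMDP categorization based on agent memory. Master's report, Brown University, 2025.

[8] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022. arXiv:2010.07452.

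[9] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems*, 2, 1982.

[10] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[11] D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30, 2002.

[12] X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM Journal on Control and Optimization*, 54, 2016.
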